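# Optimal Variable Selection for Stratified Sampling Designs with Rare Events and Unbounded Weights in Clustered Accelerated Failure Time Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stratified sampling is most useful when failures are rare and only a small part of a large cohort can be measured. Chen, Tang, Chiou and Chen recently gave an oracle theorem for a penalized weighted Buckley–James estimator with clustered failure times under such designs. Their theorem fixes the number of covariates and the event rate, bounds the sampling weights, and assumes a root-$n$ consistent initial estimator. We remove all four restrictions and allow any number of data-dependent strata. The theory is governed by an effective sample size $m$, which under case–control stratification is of the order of the smaller of the numbers of sampled cases and controls. With $d$ active covariates among $p$ and $d^3(\log p+\log^3m)=o(m)$, an explicit algorithm has the oracle property at signal strength $\sqrt{(\log p)/m}$. No selection method can improve this order, even with adaptive sampling. We also correct the asymptotic variance and estimate it consistently.

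## 1. Introduction

A stratified sampling design uses inexpensive information to divide a cohort into strata and measures costly covariates on a random sample from each. The savings are greatest when the event is rare, because most cases can then be measured along with a very small fraction of the controls. In that situation the weights are large, almost all failure times are censored, and the covariates may outnumber the measured subjects. A theory of variable selection for such studies should depend on what is sampled, whatever the cohort size and event rate.

For the semiparametric accelerated failure time (AFT) model, Ritov [20] and Lai and Ying [15] developed the asymptotic theory of the Buckley–James (BJ) estimator [4]. Jin et al. [12] gave an iterative version, which Chiou et al. [6] combined with generalized estimating equations (GEE) for clustered data. Weighted rank estimators for incompletely measured cohorts were studied by Nan et al. [17] and Chiou et al. [7]. The general limit theory for weighted estimators in Breslow and Wellner [3] and Han and Wellner [10] keeps inclusion probabilities bounded away from zero.

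Oracle properties for full-cohort AFT models were obtained by Johnson et al. [13] and recently by Seon et al. [22]. Ni et al. [19] treated the case-cohort Cox model with a dimension growing as a small power of the sample size. Subsampling with rare events was analyzed by Wang [25] for logistic regression and by Keret and Gorfine [14] for the Cox model. Wang et al. [26] proved a rare-event oracle property in diverging dimension. Their result concerns parametric binary regression with independently sampled controls, and it assumes a suitable pilot estimator.

The closest work is that of Chen et al. [5], who introduced the penalized weighted BJ-GEE for clustered, stratified samples. Their Theorem 2 is an oracle property for fixed dimension, a fixed event rate and bounded weights, given a root-$n$ consistent and asymptotically normal initial estimator. They leave the case of more covariates than clusters for future work.

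In this article we strengthen that theorem in four ways.

1. The weights may be unbounded, the censoring rate may tend to one, and the strata may be arbitrarily many and data-dependent.
2. The dimension may be as large as $\exp\{o(m)\}$, where $m$ is the effective sample size, and the number of active covariates may diverge.
3. The initial estimator is constructed. The limit law does not involve it, and the variance accounts for both sampling and clustering.
4. The required signal strength is optimal up to a constant, among all methods and all adaptive designs with the same numbers of cases and controls.

Section 2 describes the model and the weighted BJ function. Section 3 gives the algorithm and the main theorems. Section 4 treats variance estimation, allocation and initial values, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Buckley–James estimation under stratified sampling with rare events

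The cohort consists of $n$ independent and identically distributed clusters of fixed size $K$. Their law may change with $n$. The log failure times satisfy
$$T_{ik}=X_{ik}\beta_0+\varepsilon_{ik},\qquad i=1,\dots,n,\quad k=1,\dots,K,\tag{1}$$
where $X_{ik}$ is the $k$th row of a $K\times p$ matrix $X_i$. Each $\varepsilon_{ik}$ has distribution $F$ and is independent of $(X_i,C_{ik})$, where $C_{ik}$ is the log censoring time. Dependence within a cluster is otherwise arbitrary. Put
$$Y_{ik}=\min(T_{ik},C_{ik}),\quad \Delta_{ik}=I(T_{ik}<C_{ik}),\quad e_{ik}(\beta)=Y_{ik}-X_{ik}\beta,\quad N_{ik}(t;\beta)=\Delta_{ik}I\{e_{ik}(\beta)\le t\},$$
and $e_{ik}=e_{ik}(\beta_0)$. Cluster $i$ is a *case* if $\delta_i=\max_k\Delta_{ik}$ equals one, and a *control* otherwise. Define
$$\rho=\Pr(\delta_i=1)>0,\qquad H_i=1+\delta_i/\rho .$$
The event rate $\rho$ may tend to zero.

The cohort is partitioned into strata of sizes $n_s$. Independently across strata, a simple random sample of $\tilde n_s\ge1$ clusters is drawn without replacement from stratum $s$. The partition and the numbers $\tilde n_s$ may be any functions of the cohort data, including auxiliary variables. For $i$ in stratum $s$, let $\pi_i=\tilde n_s/n_s$ and $\omega_i=\xi_i/\pi_i$, where $\xi_i$ indicates selection. Write $P_\omega g=n^{-1}\sum_i\omega_ig_i$.

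The weighted pooled cumulative hazard of the residuals is
$$\hat\Lambda(t;\beta)=\int_{-\infty}^t\frac{\sum_{i,k}\omega_i\,dN_{ik}(x;\beta)}{\sum_{i,k}\omega_iI\{e_{ik}(\beta)\ge x\}}.$$
As in [5], a tail modification is needed. In place of the tail weights of [15], we use a bounded score of the kind considered by Ritov [20]. Fix $\tau_0<\tau_1$ and let $\phi(t)=\min\{\max(t,\tau_0),\tau_1\}$. The Kaplan–Meier imputation of $\phi(\varepsilon_{ik})$ is
$$\hat\varepsilon_{ik}(\beta)=\phi\{e_{ik}(\beta)\}+(1-\Delta_{ik})\hat\mu\{e_{ik}(\beta);\beta\},\qquad
\hat\mu(t;\beta)=\int_{\tau_0}^{\tau_1}I(y>t)\prod_{t<x\le y}\{1-d\hat\Lambda(x;\beta)\}\,dy .$$
Let $\hat\Omega$ be a symmetric $K\times K$ working covariance matrix, and put $W_i=\hat\Omega^{-1}(X_i-P_\omega X)$. The weighted BJ-GEE function is
$$U(\beta)=\sum_{i=1}^n\omega_iW_i^\top\hat\varepsilon_i(\beta).\tag{2}$$

## 3. Variable selection with the penalized estimating equation

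### 3.1. Penalized estimating equation

We use the SCAD penalty [8], with derivative $p'_\lambda(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ for $t\ge0$ and a fixed $a>2$. Freezing the imputed responses $X_ib+\hat\varepsilon_i(b)$ at a vector $b$ gives the linear function
$$U(\beta,b)=U(b)+n\hat D(b-\beta),\qquad \hat D=P_\omega(W^\top X).$$
A vector $\beta$ solves the penalized GEE of [5] at $b$ if
$$U_j(\beta,b)=np'_\lambda(|\beta_j|)\operatorname{sign}(\beta_j)\ \text{ when }\beta_j\ne0,\qquad |U_j(\beta,b)|\le n\lambda\ \text{ when }\beta_j=0.\tag{3}$$

### 3.2. Estimation methods

To construct $b$, we begin with the weighted Gehan function [7], normalized by $\hat\rho=P_\omega\delta$:
$$\hat G(\beta)=\frac1{n^2\hat\rho}\sum_{i,j}\sum_{k,l}\omega_i\omega_j\Delta_{ik}(X_{jl}-X_{ik})^\top I\{e_{jl}(\beta)\ge e_{ik}(\beta)\}.$$
Let $\Theta_\lambda$ be the coordinatewise SCAD thresholding rule. We use only the following properties of it:
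$$\Theta_\lambda(z)=0\ \text{ for }|z|\le\lambda,\qquad|\Theta_\lambda(z)|\le|z|,\qquad|\Theta_\lambda(z)-z|\le\lambda I(|z|\le a\lambda).\tag{4}$$
Let $\Pi_B$ be the projection onto the Euclidean ball of radius $B$, and let $\mathbf u_j$ be the $j$th coordinate vector. Subscripts that are sets denote subvectors and submatrices.

**Algorithm 1.** The inputs are $\lambda$, a step size $\eta$, the radius $B$, and the effective size $m$ defined in C5 below. Put $J=\lceil\log^2m\rceil$.

1. Start from $b^{(0)}=0$. For $\nu=0,\dots,J-1$, set
$$b^{(\nu+1)}=\Pi_B\Theta_{\lambda_\nu}\{b^{(\nu)}+\eta\hat G(b^{(\nu)})\},\qquad\lambda_\nu=\max\{\lambda,B(1-\eta^2)^\nu\}.$$
Let $\tilde b=b^{(J)}$, with support $\hat S$.
2. Put $\hat r=(|\hat S|\log m/m)^{1/2}$. Let $\hat A$ have columns $\{U_{\hat S}(\tilde b)-U_{\hat S}(\tilde b+\hat r\mathbf u_j)\}/(n\hat r)$ for $j\in\hat S$. Starting from $b=\tilde b$, repeat $J$ times the update $b_{\hat S}\leftarrow b_{\hat S}+\hat A^{-1}U_{\hat S}(b)/n$.
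3. Return a minimizer $\hat\beta$ of the convex function
$$\tfrac12(\beta-b)^\top\hat D(\beta-b)-n^{-1}(\beta-b)^\top U(b)+\sum_jp'_\lambda(|b_j|)|\beta_j|.\tag{5}$$

If any step is undefined, the algorithm returns zero. Step 1 finds the support, using iterative thresholding [23] with geometrically decreasing thresholds as in Ndaoud [18]. Step 2 removes the influence of the Gehan estimate. Step 3 is a local linear approximation step [9, 27] for (3).

### 3.3. Asymptotic properties

Let $S$ be the support of $\beta_0$, with $d=|S|\ge1$ and $\beta_{\min}=\min_{j\in S}|\beta_{0j}|$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. Let $f$ and $h$ be the density and hazard of $F$. With $\bar\Omega$ as in C6 below, put $W_i^\circ=\bar\Omega^{-1}(X_i-EX_i)$. For $t\le\tau_1$, define
$$\mu(t)=\int_{\max(t,\tau_0)}^{\tau_1}\frac{1-F(y)}{1-F(t)}\,dy,\qquad\bar W(t)=\frac{\sum_kE\{W^\circ_{ik}I(e_{ik}\ge t)\}}{\sum_k\Pr(e_{ik}\ge t)}.$$
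The influence term and slope of (2), and the slope of the Gehan function, are
$$\psi_i=-\sum_k\int_{-\infty}^{\tau_1}\mu(t)\{W^\circ_{ik}-\bar W(t)\}^\top\{dN_{ik}(t;\beta_0)-I(e_{ik}\ge t)h(t)\,dt\},\tag{6}$$
$$A=\int_{-\infty}^{\tau_1}\mu(t)h'(t)\sum_kE\big[\{W^\circ_{ik}-\bar W(t)\}^\top X_{ik}I(e_{ik}\ge t)\big]\,dt,$$
$$\Gamma=\rho^{-1}\sum_{k,l}E\big\{(X_{2l}-X_{1k})^\top(X_{2l}-X_{1k})f(e_{2l})I(C_{1k}-X_{1k}\beta_0>e_{2l})\big\}.$$

In the following conditions, the positive constants $c_0,C_0,B$ do not depend on $n$.

**C1** The entries of $X_i$ are bounded by $C_0$, and $\|\beta_0\|\le B/2$. For every unit vector $u$, $E(H_i\|X_iu\|^3)\le C_0$ and $E\|(X_i-EX_i)u\|^2\ge c_0$.

**C2** The density $f$ has an absolutely continuous derivative, and $\int(|f'|+|f''|)\le C_0\rho$.

**C3** Given $X_i$, each $C_{ik}$ has a density bounded by $C_0$.

**C4** $\sum_k\Pr(e_{ik}\ge\tau_1)\ge c_0$.

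**C5** There is a nonrandom $m\to\infty$ with $m(1+1/\rho)\le n$ such that the event $\mathcal D=\{\pi_i\ge mH_i/n\text{ for all }i\}$ has probability tending to one.

**C6** $\hat\Omega-\bar\Omega=O_p(m^{-1/4})$ for a nonrandom symmetric $\bar\Omega$ with eigenvalues in $[c_0,C_0]$.

**C7** The smallest eigenvalue of $\Gamma$ and the smallest singular value of $A_{SS}/\rho$ are at least $c_0$.

**C8** $d^3(\log p+\log^3m)=o(m)$.

Condition C5 replaces bounded weights. It asks for inclusion probabilities of order at least $m/(n\rho)$ for cases and $m/n$ for controls, and both may vanish. For example, sample $m_0$ controls and $m_1\le2n\rho$ cases, taking the whole stratum if it is smaller. The cohort contains at most $2n\rho$ cases with probability tending to one. Hence, if $\min(m_0,m_1)\to\infty$, C5 holds with
$$m=\min(m_0,m_1)/4.\tag{7}$$

For a fixed law and bounded weights, C5 and C8 hold with $m$ proportional to $n$. In that setting C1 amounts to bounded, nondegenerate covariates, and C2 follows from the smoothness condition of [5]. Condition C7 is an identifiability condition. Theorem 3 exhibits models that satisfy C1–C4 and C7 with arbitrarily large $p$ and arbitrarily small $\rho$.

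**Theorem 1.** *Assume C1–C8. For every sufficiently small fixed $\eta>0$ there is a constant $M$ with the following property. If*
$$\sqrt m\,\lambda\to\infty,\qquad M\sqrt{\frac{\log p}{m}}\le\lambda\le\frac{\beta_{\min}}M,\tag{8}$$
*then $\Pr(\hat S=S)\to1$ and $\|\tilde b-\beta_0\|=O_p(\sqrt{d/m})$.*

For a nonrandom unit vector $\alpha\in\mathbb R^d$, put $g_i=\alpha^\top A_{SS}^{-1}\psi_{i,S}$. Let $V_s$ be the variance of the $g_i$ over stratum $s$, with divisor $n_s-1$, and define
$$\sigma_n^2=\frac{Eg_1^2}n+\frac1{n^2}\sum_{s:\,\tilde n_s<n_s}n_s\Big(\frac{n_s}{\tilde n_s}-1\Big)V_s.\tag{9}$$

**Theorem 2.** *Under the conditions of Theorem 1, with $M$ sufficiently large, the following hold.*

*(1) $\Pr\{\operatorname{sign}(\hat\beta)=\operatorname{sign}(\beta_0)\}\to1$.*

*(2) With probability tending to one, $\hat\beta$ is the unique minimizer of (5), solves (3) exactly, and satisfies $\max_{j\notin S}|U_j(\hat\beta)|\le n\lambda$. Moreover, $\|U_S(\hat\beta)\|=o_p(n\rho/\sqrt m)$.*

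*(3) The active coefficients satisfy*
$$\|\hat\beta_S-\beta_{0S}-A_{SS}^{-1}P_\omega\psi_S\|=o_p(m^{-1/2}).\tag{10}$$
*If $\sigma_n^2/\bar\sigma_n^2\to1$ in probability for nonrandom $\bar\sigma_n^2$ with $\liminf m\bar\sigma_n^2>0$, then*
$$\alpha^\top(\hat\beta_S-\beta_{0S})/\sigma_n\to_dN(0,1).$$

By Lemma 4 in the Appendix, (10) also holds for any $\sqrt{m/d}$-consistent estimator that knows $S$ and solves $U_S=0$ to the accuracy in part (2). Thus $\hat\beta$ is equivalent to the oracle BJ-GEE estimator. For fixed $p$ and $\beta_0$ and $m$ proportional to $n$, (8) contains the whole tuning range $\lambda\to0$, $\sqrt n\lambda\to\infty$ of [5]. Proposition 1 shows that $\sigma_n^2$ stabilizes under ordinary stratified designs.

Formula (9) also corrects the variance in [5]. The matrix $B_\omega$ given there is linear in the weights and does not involve the dependence among the errors. For a single stratum sampled at fraction $\pi$, it does not change with $\pi$, whereas (9) is asymptotic to $Eg_1^2/(n\pi)$.

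We next show that the signal condition cannot be weakened. An *$(m_0,m_1)$-procedure* first observes $(Y_i,\Delta_i)$ for the entire cohort. It then measures $X_i$ one cluster at a time, for at most $m_0$ controls and $m_1$ cases, and returns an estimate of $S$. Its choices may be randomized and may depend on everything observed so far.

**Theorem 3.** *Take $\bar\Omega=I$ and $[\tau_0,\tau_1]=[-2,-1]$. There are positive constants $c,C,c_0,C_0,B$, depending only on $K$, with the following property. Let $n,m_0,m_1,d\ge1$, $p\ge2d$, $\varrho\in(0,1]$ and $0<\gamma\le1/(8d)$, and put $m_*=\min(m_0,m_1)$. There is a family of laws satisfying C1–C4 and C7, with $c\varrho\le\rho\le\varrho$ and with $d$ nonzero coefficients all equal to $\gamma$, on which the worst-case probability that an $(m_0,m_1)$-procedure misses $S$ is*

*(1) at least $\frac14\exp(-Cm_*\gamma^2)$;*

*(2) at least $1/3$ if $m_*\gamma^2\le c\log p$.*

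A tuning parameter satisfying (8) exists exactly when $\sqrt m\beta_{\min}\to\infty$ and $\beta_{\min}\ge M^2\sqrt{(\log p)/m}$. By (7) and Theorem 3, both requirements are necessary in the range C8, up to the constant. In particular, extra controls cannot compensate for a shortage of cases in the worst case, nor extra cases for a shortage of controls.

## 4. Practical implementation details

### 4.1. Variance estimation

Define $\hat\psi_i$ from (6) by substituting $\hat\beta$, $W_i$, $\hat\mu(\cdot;\hat\beta)$, $d\hat\Lambda(\cdot;\hat\beta)$ and the weighted risk-set average of the $W_{ik}$. Put $\hat g_i=\alpha^\top\hat A^{-1}\hat\psi_{i,\hat S}$. Obtain $\hat\sigma_n^2$ from (9) by replacing $Eg_1^2$ with $P_\omega\hat g^2$, and $V_s$ with the variance of the sampled $\hat g_i$ in stratum $s$, with divisor $\tilde n_s-1$.

**Proposition 1.** *Assume the conditions of Theorem 2(1).*

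*(a) If $\tilde n_s\ge\min(2,n_s)$ for all $s$, then $\hat\sigma_n^2-\sigma_n^2=o_p(1/m)$.*

*(b) Suppose a bounded number of strata is defined by a label $s(i)$ that is part of each cluster's data, with $n\Pr(s)\to\infty$. Suppose also that $\tilde n_s/(n_s\bar\pi_s)\to1$ in probability, for nonrandom $\bar\pi_s\le1$ with $\bar\pi_{s(i)}\ge mH_i/n$ almost surely. Then $\sigma_n^2-\bar\sigma_n^2=o_p(1/m)$, where*
$$\bar\sigma_n^2=\frac1n\Big\{Eg_1^2+\sum_s\Pr(s)\frac{1-\bar\pi_s}{\bar\pi_s}\operatorname{Var}(g_1\mid s)\Big\}.$$

Part (a) justifies Wald intervals in Theorem 2(3). Part (b) extends the two-phase variance formula of [3] to the present regime.

### 4.2. Sampling allocation

Suppose all cases and $m_0$ controls are sampled, with $m_0/(n\rho)\to\infty$. Then $m$ is of order $n\rho$, and the second term of (9) is $O_p(1/m_0)=o_p(1/m)$. The estimator therefore attains the variance of the full-cohort oracle, even when the sampled fraction tends to zero. Wang [25] found the corresponding phenomenon for logistic regression.

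### 4.3. Initial value

In bounded dimension, Step 3 may instead be applied to an external initial estimator, as in [5].

**Proposition 2.** *Assume C1–C8 and (8) with $M$ large, and let $p$ be bounded. For any $b$ with $\|b-\beta_0\|=O_p(m^{-1/2})$, the minimizer of (5) has the correct signs and solves (3) with probability tending to one. Moreover,*
$$A_{SS}(\hat\beta_S-\beta_{0S})+\{(A-\hat D)(b-\hat\beta)\}_S=P_\omega\psi_S+o_p(\rho m^{-1/2}).$$
*If $b$ is supported on $S$, then $\hat\beta-b=O_p(\rho m^{-1/2})$.*

The last statement explains Step 2. When $\rho\to0$, an ordinary BJ iteration returns its input to first order.

## 5. Discussion

The oracle property of the weighted BJ-GEE depends on the cohort size, the event rate and the weights only through the effective size $m$. The resulting selection threshold is optimal up to a constant.

Some limitations remain. Our tail modification uses a fixed window, the covariates are random, and C3 bounds the censoring density for each covariate value, whereas [5] uses an averaged bound. For bounded $d$, Theorem 3 shows that $\log p$ cannot be of larger order than $m$, but we do not claim that the power $d^3$ in C8 is optimal. Finally, $\eta$ and $M$ depend on the constants in the conditions, and data-driven tuning is not analyzed.

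## Appendix

We drop the cluster index where possible. The positive constants $c,C$ do not depend on $n$ or $M$. Bounds written with $O(\cdot)$ are uniform in their free arguments and hold on an event whose probability tends to one. Put
$$r_0=\sqrt{d\log m/m},\qquad r_1=\sqrt{d\log(mp)/m}.$$
Condition C8 gives the first two relations below, and C8 with (8) gives the third:
$$dr_1\to0,\qquad r_0^{3/2}=o(m^{-1/2}),\qquad r_1^{3/2}=o(\lambda).\tag{11}$$
For the third, note that $r_1^6/\lambda^4=d^3\log^3(mp)/\{m(m\lambda^2)^2\}$ and that eventually $m\lambda^2\ge\max(1,\log p)$.

We use two published results on the sum $T$ of a simple random sample drawn without replacement from numbers $z_i$.

- For continuous convex $\varphi$, $E\varphi(T)$ is at most its value under sampling with replacement [11, Theorem 4].
- If $\sum_iz_i=0$ and $\sigma^2=\operatorname{Var}T>0$, the Kolmogorov distance between $T$ and $N(0,\sigma^2)$ is at most $C\max_i|z_i|/\sigma$. This is Bolthausen's theorem [2] applied to the matrix with entries $I(l\le\tilde n)z_i$, where $\tilde n$ is the sample size.

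**Lemma 1.** *Assume C5. Let $g$ be a function of one cluster's data with $|g|\le\bar gH$ and $E(g^2/H)\le\sigma^2$. For $x>0$,*
$$\Pr\big\{\mathcal D,\ |P_\omega g-Eg|>4\sigma\sqrt{x/m}+4\bar gx/m\big\}\le2e^{-x}.$$

Lemmas 2–4 assume C1–C8. Fix $C_1\ge1$, and let $(\mathcal I,r)$ be either $(S,r_0)$ or $(\{1,\dots,p\},r_1)$. Call a vector *sparse* if it has at most $C_1d$ nonzero entries, all in $\mathcal I$. For a sparse unit vector $u$, a *multiplier* is a $K$-vector $w=VXu+v_0$, where the matrix $V$ and the vector $v_0$ have entries in $[-1,1]$. Define
$$\hat N_w(t;\beta)=\rho^{-1}P_\omega\sum_kw_k\Delta_kI\{e_k(\beta)\le t\},\qquad\hat R_w(t;\beta)=P_\omega\sum_kw_kI\{e_k(\beta)\ge t\}.$$
Let $N_w,R_w$ be the same expressions with $E$ in place of $P_\omega$. Put $\zeta^N_w=\hat N_w-N_w$ and $\zeta^R_w=\hat R_w-R_w$. The subscript $1$ denotes the multiplier $(1,\dots,1)^\top$.

**Lemma 2.** *With probability tending to one, the following hold for all sparse unit $u$, all multipliers $w$ formed from $u$, and all sparse $\beta$ with $\|\beta\|\le B$. Let $\kappa=\max(r,\|\beta-\beta_0\|)$, let $Z$ be $N_w$ or $R_w$, and put $\zeta=\hat Z-Z$.*

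*(a) Uniformly in $t$,*
$$|\zeta(t;\beta)|\le Cr,\qquad|Z(t;\beta)-Z(t;\beta_0)|\le C\kappa,\qquad|\zeta(t;\beta)-\zeta(t;\beta_0)|\le Cr\sqrt\kappa.$$

*(b) The line can be cut into at most $C/\kappa$ intervals, called cells, that depend only on $u$ and $\beta$. On each closed cell, $Z(\cdot;\beta)$ and $\hat Z(\cdot;\beta)$ have variation at most $C\kappa$, and $\zeta(\cdot;\beta)$ has oscillation at most $Cr\sqrt\kappa$.*

*(c) Suppose $g_1=O(r)$ has oscillation $O(r\sqrt\kappa)$ on each closed cell, and $g_2=O(\kappa)$ has total variation $O(1)$. Then $\int g_1\,dg_2=O(r\sqrt\kappa)$ over any interval.*

Let $G_n=(\hat\rho/\rho)\hat G$, with population version
$$G(\beta)=\rho^{-1}\sum_{k,l}E\big[\Delta_{1k}(X_{2l}-X_{1k})^\top I\{e_{2l}(\beta)\ge e_{1k}(\beta)\}\big].$$

**Lemma 3.** *We have $\|\Gamma\|\le C$. For $\|\beta\|\le B$ and $v=\beta-\beta_0$,*
$$\|G(\beta)\|\le C\|v\|,\qquad\|G(\beta)+\Gamma v\|\le C\|v\|^2,\qquad-v^\top G(\beta)\ge c\|v\|^2,\tag{12}$$
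*with constants free of $C_1$. There is a mean-zero vector $\chi$, with $|u^\top\chi|\le CH(1+\|Xu\|)$ for all unit $u$, such that in the setting of Lemma 2*
$$u^\top\{G_n(\beta)-G(\beta)-P_\omega\chi\}=O(r\sqrt\kappa).\tag{13}$$

**Lemma 4.** *We have $E\psi=0$, $\|A\|\le C\rho$, and $|u^\top\psi|\le C\rho H(1+\|Xu\|)$ for all unit $u$. For sparse unit $u$ and sparse $\beta$ with $\|\beta-\beta_0\|\le3r$,*
$$u^\top\{n^{-1}U(\beta)-P_\omega\psi+A(\beta-\beta_0)\}=O(\rho r^{3/2}).$$

**Proof of Lemma 1.** Put $z_i=g_i/(n\pi_i)$ and take $|t|\le m/(2\bar g)$. On $\mathcal D$ we have $|tz_i|\le1/2$. Hoeffding's comparison, applied in each stratum, gives
$$E(e^{tP_\omega g}\mid\text{cohort})\le\exp\Big\{\sum_i\pi_i(e^{tz_i}-1)\Big\}\le\exp\Big(\sum_iy_i\Big),\qquad y_i=\frac{tg_i}n+\frac{t^2g_i^2}{nmH_i}.$$
The $y_i$ do not involve the design and are independent. Since $mH_i\le n$, we have $|y_i|\le3|tg_i|/(2n)\le3/4$ and $y_i^2\le3t^2g_i^2/(nmH_i)$. Using $Ee^{y_i}\le\exp(Ey_i+Ey_i^2)$, we obtain
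$$E\big[I_{\mathcal D}\exp\{t(P_\omega g-Eg)\}\big]\le\exp(4t^2\sigma^2/m).$$
Apply Markov's inequality with $|t|=\min\{\sqrt{mx}/(2\sigma),m/(2\bar g)\}$. ∎

**Proof of Lemma 2.** Let $q$ be $1$ or $\Delta_k/\rho$, so that $q\le H$ and $Eq\le1$. Condition C2 gives $f\le C_0\rho$ and $|f'|\le C_0\rho$. Together with C3, this shows that
$$\text{the measure }E\{qI(e_k\in\cdot)\mid X\}\text{ has density at most }C.\tag{14}$$
Consider the functions
$$g=zqI\{e_k(\beta)\in\mathcal J,\ e_k(\beta')\in\mathcal J'\}.$$
Here $z$ is $1$ or $(X_lu)_+$, the vectors $\beta,\beta'$ are sparse with norm at most $B$, and $\mathcal J,\mathcal J'$ are half-lines or the whole line. These functions satisfy $0\le g\le C\sqrt dH$. We claim that, uniformly over them,
$$|P_\omega g-Eg|\le Cr\{E(g^2/H)\}^{1/2}+Cr^{3/2}.\tag{15}$$

Round the nonzero coordinates of $u,\beta,\beta'$ to a grid of mesh $m^{-4}$. This changes $z$ and the residuals by at most $m^{-2}$. For each rounded $\beta^*$, cut the line into at most $m^2+1$ intervals of mass at most $m^{-2}$ under $E[qI\{e_k(\beta^*)\in\cdot\}]$.

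To form an upper bracket $g^+$, add $m^{-2}$ to the rounded $z$, and enlarge each half-line first by $m^{-2}$ and then to the next cut point. Form a nonnegative lower bracket $g^-$ in the opposite way. By (14),
$$E(g^+-g^-)\le C\sqrt d/m^2,\qquad E\{(g^+-g^-)^2/H\}\le Cd/m^2.$$
There are at most $\exp(Cmr^2)$ brackets. Apply Lemma 1 to their endpoints, with $x$ a large multiple of $mr^2$. Since $\sqrt dr^2\le r^{3/2}$ by (11), a union bound proves (15).

Each $w_k$ is a linear combination, with bounded coefficients, of $1$ and the variables $(\pm X_lu)_+$. Also $q^2/H\le q$. Thus (15) and C1 give the first bound in (a).

Put $v=\beta-\beta_0$. The indicators at $\beta$ and $\beta_0$ differ only when $e_k$ lies between $t$ and $t+X_kv$. By (14), C1 and Hölder's inequality, the expectation of $(1+z^2)q$ on this event is at most $C\|v\|$. This proves the second bound, and (15) gives the third.

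For (b), consider the measure
$$\sum_kE\big[(1+\|Xu\|^2)(1+\Delta_k/\rho)I\{e_k(\beta)\in\cdot\}\big]$$
plus Lebesgue measure on $[\tau_0,\tau_1]$. It is nonatomic and has mass at most $C$. Cut the line into at most $C/\kappa$ cells of mass at most $\kappa$, and apply (15) to their subintervals.

For (c), we use a partition argument of the kind in Lo and Singh [16]. Replace $g_1$ on each cell by one of its values there. The integral changes by $O(r\sqrt\kappa)$. The resulting step function is $O(r)$ and has total variation $O(r/\sqrt\kappa)$. Summation by parts bounds its integral by $O(\kappa)\,O(r+r/\sqrt\kappa)=O(r\sqrt\kappa)$. ∎

**Proof of Lemma 3.** The function $\varphi_k(t\mid X)=\rho^{-1}f(t)\Pr(C_k-X_k\beta_0>t\mid X)$ is uniformly bounded and Lipschitz, by C2 and C3. Write $x_{kl}=X_{2l}-X_{1k}$. Conditioning on $X_1$ and on cluster 2 gives
$$-\nabla G(\beta)=\sum_{k,l}E\{x_{kl}^\top x_{kl}\,\varphi_k(e_{2l}-x_{kl}v\mid X_1)\}.$$
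This matrix is positive semidefinite and equals $\Gamma$ at $\beta_0$. By C1 it is bounded and Lipschitz in operator norm. By C7 it is therefore at least $c_0I/2$ on a ball of fixed radius about $\beta_0$.

For $w=Xu$ we have $u^\top G=\int R_w\,dN_1-\int R_1\,dN_w$, and the same formula with hats gives $u^\top G_n$. At $\beta_0$ we have $dN_w=\rho^{-1}R_wh\,dt$, so $G(\beta_0)=0$. Integrating $\nabla G$ along the segment from $\beta_0$ to $\beta$ now proves (12).

For either pair $(R,N)$ in this formula, integration by parts gives, at $\beta$,
$$\int\hat R\,d\hat N-\int R\,dN=\int\zeta^R\,d\hat N-\int\zeta^N\,dR.$$
By Lemma 2(c), the integrators may be replaced by $N(\cdot;\beta_0)$ and $R(\cdot;\beta_0)$ with error $O(r\sqrt\kappa)$. By Lemma 2(a), the integrands may then be evaluated at $\beta_0$ with the same error. This proves (13) with
$$u^\top\chi=\sum_k\Big[w_kN_1(e_k)-N_w(e_k)+\frac{\Delta_k}\rho\{R_w(e_k)-w_kR_1(e_k)\}\Big],$$
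all functions being taken at $\beta_0$. This expression is linear in $u$, obeys the stated bound, and has mean $2u^\top G(\beta_0)=0$. ∎

**Proof of Lemma 4.** By C2 and C4, $1-F\ge c$ on $(-\infty,\tau_1+c]$. Differentiating $h=f/(1-F)$ gives
$$\int_{-\infty}^{\tau_1+c}(|h'|+|h''|)\le C\rho.\tag{16}$$
Also $\int_{-\infty}^{\tau_1}h=\rho\int_{-\infty}^{\tau_1}dN_1/R_1\le C\rho$ at $\beta_0$. The bounds on $A$ and $\psi$ follow, and each martingale integral in (6) has mean zero. From now on, functions and integrals are restricted to $(-\infty,\tau_1]$. There $R_1,\hat R_1\ge c$ by C4 and Lemma 2(a).

*Step 1: an exact identity.* The function $\phi+\hat\mu$ is constant between the jumps of $\hat\Lambda$, and its jump at $t$ is $\hat\mu(t)\,d\hat\Lambda(t)$. Hence, up to a constant common to all $i$ and $k$,
$$\hat\varepsilon_{ik}(\beta)=-\int\hat\mu(t)\big[dN_{ik}(t;\beta)-I\{e_{ik}(\beta)\ge t\}\,d\hat\Lambda(t)\big].$$
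The constant cancels in (2), because $\sum_i\omega_iW_i=0$. Therefore
$$\frac{u^\top U(\beta)}{n\rho}=\hat Q(Wu),\qquad\hat Q(w)=-\int\hat\mu\Big(d\hat N_w-\frac{\hat R_w}{\hat R_1}\,d\hat N_1\Big).$$
This is a weighted GEE form of the equivalence between BJ and log-rank equations [20, 21]. It extracts the factor $\rho$ before any approximation is made.

Define, at $\beta$,
$$\bar w=\frac{R_w}{R_1},\qquad L(t)=\int_{-\infty}^t\frac{dN_1}{R_1},\qquad\mu_\beta(t)=\int_{\max(t,\tau_0)}^{\tau_1}e^{-\rho\{L(y)-L(t)\}}\,dy,$$
and put $\hat L=\hat\Lambda/\rho$ and $Q(w)=-\int\mu_\beta(dN_w-\bar w\,dN_1)$. At $\beta_0$, $\rho\,dL=h\,dt$ and $\mu_{\beta_0}=\mu$. The functions
$$\bar w,\quad L,\quad\mu_\beta,\quad\mu_\beta\bar w,\quad\int_{-\infty}^{\cdot}\mu_\beta\,dL,\quad\int_{-\infty}^{\cdot}\mu_\beta\bar w\,dL\tag{17}$$
have total variation $O(1)$. By Lemma 2(a) and integration by parts, they are uniformly within $O(r)$ of their versions at $\beta_0$.

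*Step 2: the population term.* Put $v=\beta-\beta_0$. Given $X$, the hazard of the uncensored residual at $\beta$ is $h(t+X_kv)$. By the definition of $\bar w$,
$$dN_w-\bar w\,dN_1=\rho^{-1}\sum_kE\big[\{w_k-\bar w(t)\}I\{e_k(\beta)\ge t\}\{h(t+X_kv)-h(t)\}\big]\,dt.\tag{18}$$
Here $|X_kv|\le C\sqrt dr\to0$. For small $z$, (16) gives
$$\int|h(t+z)-h(t)|\,dt\le C\rho|z|,\qquad\int|h(t+z)-h(t)-zh'(t)|\,dt\le C\rho z^2.$$
So (18) has total variation $O(r)$, and $Q(w)=O(r)$. Replacing the hazard difference by $h'(t)X_kv$ changes $Q(w)$ by $O(r^2)$. Evaluating $\mu_\beta$, $\bar w$ and the indicator at $\beta_0$ costs another $O(r^2)$, by (14), (17) and C1. Hence
$$Q(W^\circ u)=-\rho^{-1}u^\top Av+O(r^2).\tag{19}$$

*Step 3: the Kaplan–Meier term.* Call a function *small* if it is $O(r)$ and has oscillation $O(r^{3/2})$ on each closed cell. Call it *regular* if it is $O(1)$ and has variation $O(r)$ on each closed cell. Multiplying a small function by a small or regular one gives a small function.

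The functions $\zeta$ are small. The functions in (17), $1/R_1$ and $1/\hat R_1$ are regular. Write
$$\ell(t):=\hat L(t)-L(t)=-\int_{-\infty}^t\frac{\zeta_1^R}{R_1\hat R_1}\,d\hat N_1+\frac{\zeta_1^N(t)}{R_1(t)}-\int_{-\infty}^t\zeta_1^N\,d(1/R_1).$$
Each of the three terms is small. Since $L$ is continuous, the jumps of $\hat L$ are $O(r^{3/2})$, and so is the sum of their squares. The product defining $\hat\mu$ is therefore $e^{-\rho\{\hat L(y)-\hat L(t)\}}+O(r^{3/2})$. Expanding the exponential gives
$$\hat\mu(t)-\mu_\beta(t)=\rho\mu_\beta(t)\ell(t)-\rho e^{\rho L(t)}\int_{\max(t,\tau_0)}^{\tau_1}e^{-\rho L(y)}\ell(y)\,dy+O(r^{3/2}).$$
Each cell meets $[\tau_0,\tau_1]$ in a set of length $O(r)$, so $\hat\mu-\mu_\beta$ is small. Consequently $\hat\mu\hat R_w/\hat R_1-\mu_\beta\bar w$ is small too.

*Step 4: linearization.* By Lemma 2(c), the integral of a small function against $d\zeta^N$ is $O(r^{3/2})$. Expanding $\hat Q$ and integrating by parts, with $\mu_\beta(\tau_1)=0$, gives
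$$\begin{aligned}\hat Q(w)-Q(w)={}&-\int(\hat\mu-\mu_\beta)(dN_w-\bar w\,dN_1)\\&+\int\zeta_w^N\,d\mu_\beta-\int\zeta_1^N\,d(\mu_\beta\bar w)+\int(\zeta_w^R-\bar w\zeta_1^R)\mu_\beta\,dL+O(r^{3/2}).\end{aligned}$$
The first term is $O(r^2)$ by Step 2, and the others are $O(r)$. In particular, $\hat Q(w)=O(r)$ for every multiplier.

By (17) and Lemma 2(c) and (a), the integrals in the second line may be evaluated at $\beta_0$ with error $O(r^{3/2})$. For $w=W^\circ u$, their sum is then exactly $\rho^{-1}u^\top P_\omega\psi$.

Finally,
$$Wu-W^\circ u=(\hat\Omega^{-1}-\bar\Omega^{-1})(X-EX)u-\hat\Omega^{-1}(P_\omega X-EX)u.$$
By C6 and (15), this is $O(\sqrt r)$ times a multiplier. Since $\hat Q$ is linear in $w$, we get $\hat Q(Wu)-\hat Q(W^\circ u)=O(r^{3/2})$. Combining this with (19) proves the lemma. ∎

**Proof of Theorem 1.** We first record two consequences of Lemma 1. Take any $2p$ nonrandom vectors $u$, each with norm at most $C$ and at most $d+1$ nonzero entries. Use $x=2\min\{m\lambda^2/M^2,\log(mp)\}$, for which $x-\log p\to\infty$ and $dx/m\to0$. A union bound shows that, with probability tending to one,
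$$\max_u\big(|u^\top P_\omega\chi|+\rho^{-1}|u^\top P_\omega\psi|\big)\le C\lambda/M.\tag{20}$$
Integrating the tail bound for each coordinate gives
$$\|P_\omega\chi_S\|+\rho^{-1}\|P_\omega\psi_S\|=O_p(\sqrt{d/m})=o_p(r_0).\tag{21}$$

Lemma 1 also gives $\hat\rho/\rho\to1$ in probability, so we may write $\eta\hat G=\eta'G_n$ with $\eta'\in[\eta/2,2\eta]$. Put $\theta=\eta^2$. For small $\eta$, (12) and C7 imply
$$\|v+\eta'G(\beta_0+v)\|\le(1-4\theta)\|v\|\ \text{ if }\|\beta_0+v\|\le B,\qquad\|I-\eta'\Gamma\|\le1-4\theta.\tag{22}$$
Set $C_2=2/\theta$ and $C_1=1+C_2^2$. The projection $\Pi_B$ preserves supports and does not increase distances to points of the ball. It can therefore be ignored in the estimates below.

*Stage 1: localization.* We show by induction that $b^{(\nu)}$ has at most $C_1d$ nonzero entries and that $v=b^{(\nu)}-\beta_0$ satisfies
$$\|v\|\le C_2\sqrt d\,\lambda_\nu.\tag{23}$$
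Both statements hold at $\nu=0$. Write the argument of $\Theta_{\lambda_\nu}$ as $\beta_0+y+z$, where $y=v+\eta'G(b^{(\nu)})$. By (13), (20), (11) and $\sqrt dr_1^2\le r_1^{3/2}$, for large $M$ and $n$,
$$\|z\|_\infty\le C\lambda/M+Cr_1(r_1+C_2\sqrt d\lambda_\nu)^{1/2}\le\theta\lambda_\nu.\tag{24}$$
By (4), a coordinate $j\notin S$ survives only if $|y_j|\ge(1-\theta)\lambda_\nu$, and its size is then at most $|y_j|/(1-\theta)$. By (22), at most $C_2^2d$ such coordinates survive. For $j\in S$, the new error is at most $|y_j|+2\lambda_\nu$. Thus
$$\|b^{(\nu+1)}-\beta_0\|\le\frac{\|y\|}{1-\theta}+2\sqrt d\lambda_\nu\le(1-2\theta)C_2\sqrt d\lambda_\nu\le C_2\sqrt d\lambda_{\nu+1}.$$
This completes the induction. After $O(\log m)$ steps, $\lambda_\nu=\lambda$.

*Stage 2: exact selection.* Let $\beta^\circ$ be supported on $S$, with $\beta^\circ_S=\beta_{0S}+\Gamma_{SS}^{-1}P_\omega\chi_S$. Put $z^\circ=P_\omega\chi-\Gamma(\beta^\circ-\beta_0)$, so that $z^\circ_S=0$. By (20) and (21),
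$$\|\beta^\circ-\beta_0\|_\infty+\|z^\circ\|_\infty\le C\lambda/M,\qquad\|\beta^\circ-\beta_0\|\le r_0.$$
Let $\epsilon_\nu=\|b^{(\nu)}-\beta^\circ\|$. Since $M\sqrt d\lambda\le\|\beta_0\|$, (23) gives $\epsilon_\nu\le C_2B/M+r_0$.

Now write the argument of $\Theta_\lambda$ as $\beta^\circ+y+z$, where
$$y=(I-\eta'\Gamma)(b^{(\nu)}-\beta^\circ)+\eta'\{G(b^{(\nu)})+\Gamma v\},\qquad z=\eta'\{z^\circ+G_n(b^{(\nu)})-G(b^{(\nu)})-P_\omega\chi\}.$$
For large $M$ and $n$, (12), (13), (22) and the argument for (24) give
$$\|y\|\le(1-3\theta)\epsilon_\nu+Cr_0^2,\qquad\|z\|_\infty\le\theta\lambda,\qquad\|z_S\|\le Cr_1(r_1+\epsilon_\nu)^{1/2}\le\theta\epsilon_\nu+Cr_1^{3/2}.$$
Off $S$, the new coordinates are again bounded by $|y_j|/(1-\theta)$. On $S$, thresholding changes a coordinate only if $|y_j|\ge(M-a-2)\lambda\ge\lambda/\theta$. The change is then at most $\lambda\le\theta|y_j|$. Hence
$$\epsilon_{\nu+1}\le\frac{\|y\|}{1-\theta}+\|z_S\|\le(1-\theta)\epsilon_\nu+Cr_1^{3/2}.\tag{25}$$
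After $O(\log m)$ further steps, $\epsilon_\nu=O(r_1^{3/2})=o(\lambda)$. From then on $\|y\|=o(\lambda)$, so every later iterate has support exactly $S$.

*Stage 3: the rate.* For these iterates, (13) with $(\mathcal I,r)=(S,r_0)$ bounds $z_S$. Thus (25) holds with $r_0$ in place of $r_1$. Since $J/\log m\to\infty$, we obtain $\epsilon_J=O(r_0^{3/2})=o(m^{-1/2})$. Together with (21), this proves the theorem. ∎

**Proof of Theorem 2 (1).** Let $\beta^*$ be supported on $S$, with $\beta^*_S=\beta_{0S}+A_{SS}^{-1}P_\omega\psi_S$. By Theorem 1, (20) and (21), we may assume that
$$\hat S=S,\qquad\|\tilde b-\beta_0\|\le r_0,\qquad\|\beta^*-\beta_0\|\le r_0,\qquad\|\beta^*-\beta_0\|_\infty\le\lambda.$$
For $\beta$ supported on $S$ and within $3r_0$ of $\beta_0$, Lemma 4 gives
$$\|n^{-1}U_S(\beta)+A_{SS}(\beta_S-\beta_S^*)\|\le C\rho r_0^{3/2}.\tag{26}$$
Each column of $\hat A-A_{SS}$ therefore has norm $O(\rho\sqrt{r_0})$, and
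$$\|\hat A-A_{SS}\|\le C\rho\sqrt{dr_0}=o(\rho).\tag{27}$$
While $\|b-\beta^*\|\le2r_0$, an update in Step 2 leaves an error of at most $\|b-\beta^*\|/2+Cr_0^{3/2}$. The iterates thus stay in this ball, and the final one satisfies $\|b-\beta^*\|=O(r_0^{3/2})$. In particular, $p'_\lambda(|b_j|)$ equals $0$ on $S$ and $\lambda$ off $S$.

We have $\hat D=P_\omega\{(X-P_\omega X)^\top\hat\Omega^{-1}(X-P_\omega X)\}$. Apply Lemma 1 to all entries of $X$ and their pairwise products. Uniformly over unit $u$ with $O(d)$ nonzero entries,
$$P_\omega\|(X-P_\omega X)u\|^2=E\|(X-EX)u\|^2+O(\sqrt dr_1).$$
By C1 and C6, $\hat D$ is positive semidefinite and $c\le u^\top\hat Du\le C$ for such $u$.

Define $\check\beta$, supported on $S$, by $\check\beta_S=b_S+\hat D_{SS}^{-1}U_S(b)/n$. Then $U_S(\check\beta,b)=0$, and (26) gives
$$\|\check\beta-\beta^*\|=O(r_0^{3/2}).\tag{28}$$
So $\check\beta$ has the correct signs, and $|\check\beta_j|>a\lambda$ on $S$. For $j\notin S$, Lemma 4 with $r=r_1$ shows that both $U_j(\check\beta,b)/n$ and $U_j(\check\beta)/n$ equal
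$$P_\omega\psi_j-A_{jS}A_{SS}^{-1}P_\omega\psi_S+O(r_1^{3/2}).\tag{29}$$
Since $\|A_{jS}A_{SS}^{-1}\|\le C$, (20) and (11) bound the absolute value of (29) by $\lambda/2$ for large $M$ and $n$.

Thus $\check\beta$ satisfies the optimality conditions for (5), strictly off $S$. All minimizers of (5) share the same value of $\hat D\beta$, and hence the same gradient of the quadratic part. They therefore vanish off $S$. Since $\hat D_{SS}$ is positive definite, the minimizer is unique and $\hat\beta=\check\beta$. ∎

**Proof of Theorem 2 (2).** Uniqueness was just shown. On $S$, both sides of the equality in (3) vanish. Off $S$, (29) gives the required inequalities. The bound on $U_S(\hat\beta)$ follows from (26), (28) and (11). ∎

**Proof of Theorem 2 (3).** Expansion (10) follows from (28) and (11). It remains to show that $P_\omega g/\bar\sigma_n\to_dN(0,1)$. The conditional part of the argument is a central limit theorem for many strata, in the spirit of Bickel and Freedman [1]. By Lemma 4 and C7,
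$$Eg=0,\qquad|g|\le C\sqrt dH,\qquad E(g^2/H)\le C.\tag{30}$$

Write $P_\omega g/\bar\sigma_n=T_0+\sum_sT_s$, where $T_0=\sum_ig_i/(n\bar\sigma_n)$. The term $T_s$ is the sum over the sample from stratum $s$ of $(g_i-\bar g_s)/(n\pi_i\bar\sigma_n)$, where $\bar g_s$ is the stratum mean. On $\mathcal D$, all individual summands are bounded by $\epsilon=C\sqrt{d/m}\to0$.

Put $v_n=\operatorname{Var}T_0$. Given the cohort, the $T_s$ are independent and centered. Their variances $\varsigma_s^2$ sum to
$$\sigma_n^2/\bar\sigma_n^2-v_n=1-v_n+o_p(1).$$
Condition on a cohort in $\mathcal D$ for which this sum is at most $2$.

At most $2\epsilon^{-1/2}$ strata have $\varsigma_s\ge\epsilon^{1/4}$. By Bolthausen's bound, each corresponding $T_s$ is within Kolmogorov distance $C\epsilon^{3/4}$ of $N(0,\varsigma_s^2)$. Their sum is therefore within $C\epsilon^{1/4}$ of the normal law with the same variance.

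For any other stratum we may assume $\tilde n_s\le n_s/2$, because passing to the unsampled clusters only changes the sign of $T_s$. Hoeffding's comparison then gives $ET_s^4\le C(\varsigma_s^4+\epsilon^2\varsigma_s^2)$. By the Cauchy–Schwarz inequality, the third absolute moments of these $T_s$ sum to at most $C\epsilon^{1/4}$, so Lyapunov's argument applies to their sum.

Combining the two groups gives
$$E\big(e^{\mathrm it\sum_sT_s}\mid\text{cohort}\big)=e^{-t^2(1-v_n)/2}+o_p(1).$$
The independent summands of $T_0$ are always bounded by $\epsilon$, since $mH_i\le n$. Thus $Ee^{\mathrm itT_0}=e^{-t^2v_n/2}+o(1)$. The characteristic function of $T_0+\sum_sT_s$ therefore tends to $e^{-t^2/2}$. ∎

**Proof of Theorem 3.** It suffices to treat $K=1$, since a cluster may consist of $K$ identical copies.

*Construction.* Fix a smooth density $f_1$ that equals $e^{t-3}$ for $t\le2$ and vanishes for large $t$. Fix also a smooth density $f_2$ supported on $[0,1]$. Let
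$$f(t)=\varrho f_1(t)+(1-\varrho)\varrho f_2\{\varrho(t-2)\}.$$
Then $F(t)=\varrho e^{t-3}$ for $t\le2$, and $\int(|f'|+|f''|)\le C\varrho$. For $j=d,\dots,p$, put
$$\beta^{(j)}=\gamma(\mathbf u_1+\dots+\mathbf u_{d-1}+\mathbf u_j).$$
Let the covariate $x$ and the censoring time $t$ take values in $\{-1,1\}^p\times[0,1]$, so that $|x\beta^{(j)}|\le1/8$. Under hypothesis $j$, let their joint density relative to the uniform law be proportional to
$$\text{(I)}\quad\frac1{1-F(t-x\beta^{(j)})}\ \text{ if }m_1\le m_0,\qquad\qquad\text{(II)}\quad e^{x\beta^{(j)}}\ \text{ if }m_0<m_1.$$

*Verification of the conditions.* Both densities lie between positive absolute constants. The conditional event probability $F(t-x\beta^{(j)})$ lies in $[c\varrho,\varrho]$. Conditions C1–C4 follow, with Khintchine's inequality giving the third moment.

For $t\le-1$, the events $\{e\ge t\}$ and $\{\varepsilon\ge t\}$ coincide, and $h'(t)\ge\varrho e^{t-3}$. Hence
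$$A=\operatorname{Cov}(X)\int_{-\infty}^{-1}\mu(1-F)h'\ge c\varrho I.$$
In the definition of $\Gamma$, restrict to the event that subject 2 is censored before $1/4$ and that subject 1 has censoring time above $3/4$. Given the covariates, this event has probability at least $c$. On it, the indicator equals one and $f(e_2)\ge c\varrho$. Thus $\Gamma\ge cI$, and C7 holds.

*Information bound.* By permutation symmetry, the law of $(Y,\Delta)$ does not depend on $j$. Given $Y=y$ and $\Delta$, the density of $X$ is proportional to $k(x\beta^{(j)})$, where $k(z)$ is as follows.

| Family | Control | Case |
|---|---|---|
| (I) | $1$ | $e^{-z}\int_{\max(y,0)}^1\{1-F(t-z)\}^{-1}dt$ |
| (II) | $e^z\{1-F(y-z)\}$ | $1$ |

So controls carry no information about $j$ in family (I), and cases carry none in family (II).

In the other two entries, $\log k$ is Lipschitz on $[-1/8,1/8]$, uniformly in $y$ and $\varrho$. The normalizing constants do not depend on $j$. The log-likelihood ratio between two hypotheses is therefore bounded by $C\gamma$, and their Kullback–Leibler divergence by $C\gamma(e^{C\gamma}-1)\le C'\gamma^2$.

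Given all the $(Y_i,\Delta_i)$, the $X_i$ are independent. By the chain rule, the divergence between any two hypotheses for everything the procedure observes is at most $\mathcal K=C'm_*\gamma^2$.

We now use three standard inequalities [24, Chapter 2]. The Bretagnolle–Huber inequality says that the two error probabilities of a test sum to at least $e^{-\mathcal K}/2$. This proves (1).

For (2), the number of hypotheses is $N=p-d+1\ge\max(2,\sqrt p)$. For small $c$ we thus have $\mathcal K\le(\log N)/10$. If $N\ge4$, Fano's inequality bounds the average success probability by $(\mathcal K+\log2)/\log N\le0.6$. If $N\le3$, Pinsker's inequality bounds the smallest success probability by $(1+\sqrt{\mathcal K/2})/2<2/3$. ∎

**Proof of Proposition 1.** (a) Let $\tilde\sigma_n^2$ be $\hat\sigma_n^2$ computed with $g_i$ in place of $\hat g_i$. By (30), Lemma 1 applies to $mg^2/n$ with $\bar g$ and $\sigma^2$ of order $d$. Hence $(P_\omega g^2-Eg^2)/n=o_p(1/m)$.

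Given the cohort, the second term of $\tilde\sigma_n^2$ is unbiased for the second term of (9). Put $z_i=(g_i-\bar g_s)/(n\pi_i)$. The contribution of stratum $s$ is
$$\Big(1-\frac{\tilde n_s}{n_s}\Big)\frac{\tilde n_s}{\tilde n_s-1}\Big\{\sum_{i\in s}\xi_iz_i^2-\frac1{\tilde n_s}\Big(\sum_{i\in s}\xi_iz_i\Big)^2\Big\}.$$
By Hoeffding's comparison, its conditional variance is at most $C\sum_{i\in s}\pi_iz_i^4$. On $\mathcal D$ we have $|z_i|\le C\sqrt d/m$, so these variances sum to at most
$$\frac{Cd}{m^3n}\sum_i\frac{g_i^2}{H_i}=O_p(d/m^3).$$
Thus $\tilde\sigma_n^2-\sigma_n^2=o_p(1/m)$.

Next take a unit vector $u$ supported on $S$. The quantity $u^\top\psi_i/\rho$ is formed by evaluating the last four functions in (17), taken at $\beta_0$, at the points $\min(e_{ik},\tau_1)$. These functions are Lipschitz by (14) and C4. By the proof of Lemma 4, C6 and integration by parts, their empirical versions at $\hat\beta$ are uniformly within $o(1)$ of them. Also $|e_{ik}(\hat\beta)-e_{ik}|\le C\sqrt dr_0\to0$. Therefore, uniformly in $i$ and $u$,
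$$|u^\top(\hat\psi_i-\psi_i)|\le o(1)\,\rho H_i(1+\|X_iu\|).$$
On $\mathcal D$, an entrywise application of Lemma 1 gives, uniformly in $u$,
$$n^{-2}\sum_i\omega_i^2H_i^2(1+\|X_iu\|^2)\le m^{-1}P_\omega\{H(1+\|Xu\|^2)\}=O(1/m).$$
With (27), these bounds yield $n^{-2}\sum_i\omega_i^2(\hat g_i-g_i)^2=o_p(1/m)$.

Finally, $\hat\sigma_n^2$ is a nonnegative quadratic form in the $\hat g_i$, bounded by $3n^{-2}\sum_i\omega_i^2\hat g_i^2$. The triangle inequality gives $\hat\sigma_n-\tilde\sigma_n=o_p(m^{-1/2})$. Since $\tilde\sigma_n=O_p(m^{-1/2})$, part (a) follows.

(b) Given the labels, $V_s$ is unbiased for $\operatorname{Var}(g\mid s)$ and has variance at most $CE(g^4\mid s)/n_s$. In stratum $s$, $|g|\le C\sqrt d\,n\bar\pi_s/m$. The conditional variance of $mn_sV_s/(n^2\bar\pi_s)$ is therefore at most $Cdn_sE(g^2\mid s)/n^2$. The mean of this bound is at most $CdEg^2/n\le Cd/m\to0$.

Also $m\Pr(s)E(g^2\mid s)/(n\bar\pi_s)\le E(g^2/H)\le C$. Hence $V_s$, $n_s$ and $\tilde n_s/n_s$ in (9) may be replaced by $\operatorname{Var}(g\mid s)$, $n\Pr(s)$ and $\bar\pi_s$, with error $o_p(1/m)$. ∎

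**Proof of Proposition 2.** Take $C_1\ge p$. Since $r_1^{3/2}=o(m^{-1/2})$ for bounded $p$, Lemma 4 gives
$$U(b)/n=P_\omega\psi-A(b-\beta_0)+o_p(\rho m^{-1/2})=O_p(\rho m^{-1/2}).$$
With probability tending to one, the penalty weights in (5) are $0$ on $S$ and $\lambda$ off $S$.

Let $\check\beta$ be supported on $S$ and solve $U_S(\check\beta,b)=0$. Both $\check\beta-\beta_0$ and $U(\check\beta,b)/n$ are $O_p(m^{-1/2})=o_p(\lambda)$. As in the proof of Theorem 2(1), $\check\beta$ is then the unique minimizer of (5), has the correct signs, and solves (3).

Substituting the expansion of $U(b)$ into $U_S(\hat\beta,b)=0$ gives the stated identity. If $b$ is supported on $S$, then $\hat\beta_S-b_S=\hat D_{SS}^{-1}U_S(b)/n=O_p(\rho m^{-1/2})$. ∎

## References

[1] P. J. Bickel, D. A. Freedman, Asymptotic normality and the bootstrap in stratified sampling, *Ann. Statist.* 12 (1984).

[2] E. Bolthausen, An estimate of the remainder in a combinatorial central limit theorem, *Z. Wahrsch. Verw. Gebiete* 66 (1984).

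[3] N. E. Breslow, J. A. Wellner, Weighted likelihood for semiparametric models and two-phase stratified samples, with application to Cox regression, *Scand. J. Statist.* 34 (2007).

[4] J. Buckley, I. James, Linear regression with censored data, *Biometrika* 66 (1979).

[5] Y. Chen, C.-F. Tang, S. H. Chiou, M. Chen, Variable selection for stratified sampling designs in semiparametric accelerated failure time models with clustered failure times, arXiv:2507.14689 (2025).

[6] S. H. Chiou, S. Kang, J. Kim, J. Yan, Marginal semiparametric multivariate accelerated failure time model with generalized estimating equations, *Lifetime Data Anal.* 20 (2014).

[7] S. H. Chiou, S. Kang, J. Yan, Semiparametric accelerated failure time modeling for clustered failure times from stratified sampling, *J. Amer. Statist. Assoc.* 110 (2015).

[8] J. Fan, R. Li, Variable selection via nonconcave penalized likelihood and its oracle properties, *J. Amer. Statist. Assoc.* 96 (2001).

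[9] J. Fan, L. Xue, H. Zou, Strong oracle optimality of folded concave penalized estimation, *Ann. Statist.* 42 (2014).

[10] Q. Han, J. A. Wellner, Complex sampling designs: uniform limit theorems and applications, *Ann. Statist.* 49 (2021).

[11] W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* 58 (1963).

[12] Z. Jin, D. Y. Lin, Z. Ying, On least-squares regression with censored data, *Biometrika* 93 (2006).

[13] B. A. Johnson, D. Y. Lin, D. Zeng, Penalized estimating functions and variable selection in semiparametric regression models, *J. Amer. Statist. Assoc.* 103 (2008).

[14] N. Keret, M. Gorfine, Analyzing big EHR data: optimal Cox regression subsampling procedure with rare events, *J. Amer. Statist. Assoc.* 118 (2023).

[15] T. L. Lai, Z. Ying, Large sample theory of a modified Buckley–James estimator for regression analysis with censored data, *Ann. Statist.* 19 (1991).

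[16] S.-H. Lo, K. Singh, The product-limit estimator and the bootstrap: some asymptotic representations, *Probab. Theory Related Fields* 71 (1986).

[17] B. Nan, J. D. Kalbfleisch, M. Yu, Asymptotic theory for the semiparametric accelerated failure time model with missing data, *Ann. Statist.* 37 (2009).

[18] M. Ndaoud, Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach, arXiv preprint (2020).

[19] A. Ni, J. Cai, D. Zeng, Variable selection for case-cohort studies with failure time outcome, *Biometrika* 103 (2016).

[20] Y. Ritov, Estimation in a linear regression model with censored data, *Ann. Statist.* 18 (1990).

[21] G. A. Satten, M. Li, N. Zhao, R. L. Strawderman, R-estimation with right-censored data, arXiv:2601.06685 (2026).

[22] S. Seon, D. Bandyopadhyay, S. Park, D. Kim, T. Choi, Censored broken adaptive ridge rank regression via induced smoothing, arXiv:2606.31094 (2026).

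[23] Y. She, Thresholding-based iterative selection procedures for model selection and shrinkage, *Electron. J. Stat.* 3 (2009).

[24] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[25] H. Wang, Logistic regression for massive data with rare events, *Proc. 37th International Conference on Machine Learning* (2020).

[26] J. Wang, H. Wang, Q. Zhang, H. H. Zhang, Scale-invariant optimal sampling for rare-events data with sparse models, arXiv:2608.22597 (2026).

[27] H. Zou, R. Li, One-step sparse estimates in nonconcave penalized likelihood models, *Ann. Statist.* 36 (2008).
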